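# ORACLE PROPERTIES OF PENALIZED BLIND KRIGING ON A FIXED DOMAIN

Claude

*Autonomous unpublished manuscript*

*Abstract:* Penalized blind kriging chooses the mean function of a kriging model by penalized likelihood. Its oracle properties were stated by Hung (2011) for lattice designs and the exponential correlation, under a growth condition on the information matrix that no polynomial trend satisfies. We prove oracle properties across the power exponential family, for scattered as well as lattice designs, with the covariance parameters estimated jointly with the trend. Neither a prescribed growth rate nor an irrepresentable condition is needed. For polynomial candidates, an oracle procedure exists if and only if the correlation is Gaussian. In that case the adaptive Lasso is one, and a coefficient of degree $d$ in $m$ inputs is estimated from $N$ runs with error of exact order $N^{-1/4-d/(2m)}$. The limiting covariance is found for lattices, and a necessary and sufficient condition is given for the Lasso.

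*Key words and phrases:* Adaptive Lasso, computer experiment, fixed-domain asymptotics, Gaussian correlation, Latin hypercube, oracle procedure.

## 1. Introduction

An expensive computer code is usually studied through a surrogate fitted to a limited number of runs. The kriging surrogate is the sum of a regression trend and a stationary Gaussian process. The terms that belong in the trend are seldom known, and blind kriging (Joseph, Hung, and Sudjianto (2008)) chooses them from the data. Hung (2011) made this choice by penalized likelihood, called the method penalized blind kriging (PBK), and stated its oracle properties under fixed-domain asymptotics.

Those results concern complete lattices and the exponential correlation, and their proofs hold the correlation parameters at the true values. They also assume that the information matrix of the trend, divided by the run size, has a positive definite limit. For polynomial candidates, including the linear ones used in that paper, this matrix is in fact bounded. It has therefore remained unclear whether PBK, as it is used, can find the correct trend.

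We first prove an oracle theorem for the joint maximizer over the trend and the covariance parameters. It allows arbitrary candidates, the whole power exponential family, and scattered designs, and its signal strength condition cannot be weakened. We then determine the information about polynomial trends under the Gaussian correlation. It diverges at a rate that depends on the degree, and PBK has the oracle properties on lattices, separated designs, random designs, and Latin hypercube samples. For every other member of the family, no method selects a polynomial trend consistently. The main difficulty in the Gaussian case is that correlation matrices at two different parameter values differ by exponentially large factors, so that consistency of the estimated parameters does not by itself justify substituting them.

Several lines of work are related. Chu, Zhu, and Wang (2011) proved oracle properties under increasing-domain asymptotics. Chang, Huang, and Ing (2014) studied information criteria. For exponential models on a fixed domain, they found consistency with rough regressors and inconsistency with polynomial ones. The effect of a regressor's smoothness on its estimability is examined by Wang, Tuo, and Wu (2020), Bolin and Wallin (2024), and Datta and Stein (2025). Fixed-domain estimation of covariance parameters is treated by Ying (1993), Loh and Lam (2000), Qaqish, Banerjee, and Li (2026), and Castruccio (2026), none of whom consider trend selection.

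Closest to our Gaussian result, Minh (2010) showed that nonzero polynomials lie outside the reproducing kernel Hilbert space of the Gaussian kernel. Dette and Zhigljavsky (2021) connected this with consistent linear estimation when the covariance is known. In one dimension, Xu and Stein (2017) obtained the order of the information about a monomial for derivative observations, and treated the lowest degrees on regular grids. Our exponent agrees with theirs when $m=1$. To our knowledge, the multivariate rates on scattered designs and the oracle properties with estimated covariance are new.

Section 2 describes the model and the estimator. The results are stated in Section 3 and specialized to linear trends in Section 4. Section 5 is a discussion, and the proofs are in the Appendix.

## 2. Penalized Blind Kriging

### 2.1. Kriging preliminaries

On $D=[0,1]^m$, let
$$Y(x)=f(x)'\beta+Z(x),$$
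where $f=(f_0,\ldots,f_p)'$, $f_0\equiv1$, and $m$ and $p$ are fixed. The process $Z$ is Gaussian with mean zero and covariance $\sigma^2\psi$, where
$$\psi(x)=\exp\Big(-\sum_{i=1}^m\theta_i|x^{(i)}|^a\Big),\qquad 0<a\le2 .$$
The exponent $a$ is known; $a=1$ gives the exponential correlation and $a=2$ the Gaussian. The true values $\sigma_0^2>0$ and $\theta^0\in\Theta$ are unknown, and $\Theta$ is a compact box in $(0,\infty)^m$.

The output vector $y$ is observed at distinct points $x_1,\ldots,x_N$. The designs need not be nested. Write $n=N^{1/m}$, $F=(f(x_1),\ldots,f(x_N))'$, $\Psi(\theta)=(\psi(x_i-x_j))$, and $\Sigma_0=\sigma_0^2\Psi(\theta^0)$.

### 2.2. The estimator

The PBK estimate $(\hat\beta,\hat\theta,\hat\sigma^2)$ is any global maximizer, over $\mathbb R^{p+1}\times\Theta\times(0,\infty)$, of
$$Q(b,\theta,\sigma^2)=L(b,\theta,\sigma^2)-\sum_{j=1}^p\lambda_j|b_j|,$$
where
$$L(b,\theta,\sigma^2)=-\frac12\Big[\log\det\{\sigma^2\Psi(\theta)\}+\frac{(y-Fb)'\Psi(\theta)^{-1}(y-Fb)}{\sigma^2}\Big].$$
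The $\lambda_j\in[0,\infty]$ may depend on the data, with $\infty\cdot0=0$, and we set $\lambda_0=0$. A maximizer exists almost surely when $F$ has full column rank and $N>p+1$, because $y$ is then outside the column space of $F$.

The Lasso has $\lambda_j=\lambda$. For the adaptive Lasso, let $\tilde\beta$ be the unpenalized maximum likelihood estimate and $\tilde s_j$ the plug-in standard error of $\tilde\beta_j$. Take
$$\lambda_j=\frac{\lambda}{(|\tilde\beta_j|-\tau\tilde s_j)_+},\tag{2.1}$$
with nonrandom $\lambda>0$ and $\tau\ge0$. The choice $\tau=0$ gives the weights of Zou (2006) with exponent one. We use $\tau>0$ only to handle severe collinearity.

## 3. Asymptotic Properties

Let $A=\{j\ge1:\beta_j\ne0\}$ and $S=A\cup\{0\}$, and define $\hat S$ from $\hat\beta$ in the same way. Put
$$G=F'\Sigma_0^{-1}F,\qquad s_j^2=(G^{-1})_{jj},\qquad \Delta_N=\min_{j\in A}\frac{|\beta_j|}{s_j},\qquad \rho_N=\max_j s_jG_{jj}^{1/2},$$
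with $\Delta_N=\infty$ if $A$ is empty. Thus $\Delta_N$ is the smallest signal-to-noise ratio and $\rho_N^2$ is the largest variance inflation factor. Following Fan and Li (2001), an estimator has the *oracle properties* if

(i) $P(\hat S=S)\to1$,

(ii) $G_{SS}^{1/2}(\hat\beta_S-\beta_S)\to_D\mathcal N(0,I)$.

The limit in (ii) is the exact law for generalized least squares when $S$ and $\Sigma_0$ are known. For random designs, limits and bounds on quantities that depend on the design are understood in probability.

We work under either of two assumptions. Each defines a sequence $\kappa_N$ that limits the size of the penalty.

**Assumption 1.** The exponent is $a=2$, $\kappa_N=N$, and the designs are of one of the following types:

(a) complete lattices with $n$ distinct, arbitrarily placed levels for each input;

(b) designs whose points are at least $c/n$ apart, for a fixed $c>0$;

(c) independent draws from a fixed bounded density on $D$, or Latin hypercube samples (McKay, Beckman, and Conover (1979)), generated independently of $Z$.

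**Assumption 2.** The exponent is $a<2$, $m\ge2$, and the designs are of one of the following types:

(a) complete lattices as above, with $\kappa_N=N^{1-1/m}$;

(b) designs that have a point within $O(N^{-\delta})$ of each point of $D$, for some $\delta>0$, with $\kappa_N=N^{\delta\min(a,1)/(4m)}$.

In the first theorem, the candidates are arbitrary, both they and $\beta$ may change with $N$, and the intercept may be omitted.

**Theorem 1.** *Let Assumption 1 or 2 hold and let $F$ have full column rank. Suppose that $\Delta_N\to\infty$ and $\sum_{j\in A}\lambda_j|\beta_j|=o_P(\kappa_N)$. The PBK estimate has the oracle properties if*
$$\lambda_js_j\to_P0\quad(j\in A),\qquad \lambda_jG_{jj}^{-1/2}\to_P\infty\quad(j\notin S).\tag{3.1}$$
*If the $\lambda_j$ are finite and nonrandom and $\rho_N$ is bounded, then (3.1) is also necessary.*

If $\theta^0$ is known, the theorem holds for all $a$, all $m$, and all designs, with $\kappa_N=N$.

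Consider the scaling of Hung (2011), in which $\beta$ is fixed and $G/N$ has a positive definite limit. The tuning conditions of Theorem 2 of that paper imply (3.1), and they make the penalty at $\beta$ of order $o_P(N^{1/2})$. That theorem is therefore a special case, and for $m\ge2$ it remains true with $\theta$ estimated. For the Lasso, (3.1) requires $\lambda=o(N^{1/2})$ when $A$ is nonempty. The normality claim in Theorem 1(ii) of that paper, where $\lambda\propto N^{(1+\varsigma)/2}$ and $0<\varsigma<1$, thus fails. The same conflict is known for independent errors (Zou (2006)).

**Corollary 1.** *Let Assumption 1 or 2 hold, let $F$ have full column rank, and let $\Delta_N\to\infty$. Use (2.1) with $\lambda=o(\min(\Delta_N,\kappa_N))$ and $\tau=o(\Delta_N)$. If either $\lambda/\rho_N\to\infty$ or $\tau\to\infty$, the PBK estimate has the oracle properties. If $\tau\to\infty$, the probability of selecting an irrelevant variable also tends to zero uniformly in $\beta$.*

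Suitable tuning constants therefore exist whenever $\Delta_N\to\infty$. The next result gives the converse. It is a standard two-point argument, and part (b) is a form of the inconsistency noted by Chang, Huang, and Ing (2014) and Wang, Tuo, and Wu (2020). Let $\Phi$ be the standard normal distribution function.

**Proposition 1.** *Fix a design for which $F$ has full column rank, an index $j\in A$, and any selection rule $\hat S$.*

(a) *There is a $\beta^*$ with $\beta_j^*=0$ such that $P_\beta(j\notin\hat S)+P_{\beta^*}(j\in\hat S)\ge2\Phi(-|\beta_j|/(2s_j))$.*

(b) *If $a<2$ and $f_j$ is a fixed polynomial, then $G_{jj}\le C^2$ for a constant $C$ free of $N$ and the design. If $\beta^*$ is $\beta$ with its $j$th entry set to zero, the sum of probabilities in (a) is at least $2\Phi(-C|\beta_j|/2)$.*

By (a), a rule that avoids irrelevant variables uniformly in $\beta$ can satisfy (i) only if $\Delta_N\to\infty$. By (b), polynomial trends cannot be selected consistently when $a<2$. The Gaussian correlation is different.

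**Theorem 2.** *Let Assumption 1 hold, let $f_j(x)=x^{\alpha_j}$ be distinct monomials of total degrees $|\alpha_j|$, and let $\beta$ be fixed. Put*
$$r_j=N^{1/4+|\alpha_j|/(2m)},\qquad R=\operatorname{diag}(r_0,\ldots,r_p).$$

(a) *The eigenvalues of $R^{-1}GR^{-1}$ are bounded away from zero and infinity as $N\to\infty$. For lattices, whatever their levels,*
$$R^{-1}GR^{-1}\to\Gamma=\sigma_0^{-2}\Big(\frac2\pi\Big)^{m/2}E\{f(X)f(X)'\},\tag{3.2}$$
*where $X$ is uniform on $\prod_{i=1}^m[-(2\theta_i^0)^{-1/2},(2\theta_i^0)^{-1/2}]$.*

(b) *The adaptive Lasso (2.1) with $\tau=0$, $\lambda\to\infty$, and $\lambda=o(N^{1/4+1/(2m)})$ has the oracle properties. On lattices, $R_{SS}(\hat\beta_S-\beta_S)\to_D\mathcal N(0,\Gamma_{SS}^{-1})$.*

(c) *The Lasso with nonrandom $\lambda=o(N)$ has the oracle properties if and only if $\lambda/r_j\to0$ for all $j\in A$ and $\lambda/r_j\to\infty$ for all $j\notin S$.*

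The choice $\lambda=\log N$ in (b) works for every $m$ and every set of monomials. The condition in (c) can be met only if each relevant monomial has a higher degree than each irrelevant one.

## 4. Application to Linear Trends

The examples in Hung (2011) take $f(x)=(1,x^{(1)},\ldots,x^{(m)})'$. All slopes then have the rate $r=N^{1/4+1/(2m)}$, which is $\sqrt N$ only when $m=2$, and the matrix (3.2) is diagonal.

**Corollary 2.** *Take these candidates, $a=2$, fixed $\beta$, and any sequence of lattices.*

(a) *For the adaptive Lasso of Theorem 2(b), the estimated relevant slopes are asymptotically independent, and*
$$r(\hat\beta_j-\beta_j)\to_D\mathcal N\big(0,\;6(\pi/2)^{m/2}\theta_j^0\sigma_0^2\big),\qquad j\in A.$$

(b) *The Lasso satisfies (i) if $\lambda/r\to\infty$ and $\lambda=o(\min(r^2,N))$. It then fails (ii) unless $A$ is empty.*

For $m\ge2$, part (b) covers $\lambda\propto N^{(1+\varsigma)/2}$ with $0<\varsigma<2/m$, and no irrepresentable condition has to be assumed.

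## 5. Discussion

Formula (3.2) has a simple reading. To first order, the information is that of a regression with white noise over a box of half-widths $\{n/(2\theta_i^0)\}^{1/2}$. Under the Gaussian correlation, adding runs in a fixed region acts like enlarging the region. This effect relies on a correctly specified model and on exact computation with ill-conditioned matrices; see Karvonen and Oates (2026) for cautions about this kernel.

The proof of Theorem 1 also applies when the covariance parameters are held at their unpenalized estimates. One weighted Lasso step after a universal kriging fit is therefore enough.

Some questions remain. For designs other than lattices we have found the order of $G$ but not a limit. We have not treated growing $p$, or the case $m=1$, $a<2$ with $\theta$ unknown.

## Appendix

Four lemmas precede the proofs of the theorems. The positive constants $c$ and $C$ may change from line to line, and do not depend on $N$ or on $\theta\in\Theta$. Statements are for large $N$. We use multi-index notation and write $\preceq$ for the positive semidefinite order. For $u\in\mathbb R^N$ and a function $g$, put $u[g]=\sum_iu_ig(x_i)$.

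Let $\|P\|_1$ be the sum of the absolute coefficients of a polynomial $P$. If $P\neq0$ has degree at most $K$, then $\|P\|_1\le C^K\sup_D|P|$, as is seen by expanding in Chebyshev polynomials. We also use two published bounds. For measurable $E\subset D$ (Brudnyi and Ganzburg (1973)),
$$\sup_D|P|\le\Big(\frac{4m}{\operatorname{vol}E}\Big)^K\sup_E|P|.\tag{A.1}$$
For $t>0$ (Wongkew (1993)),
$$\operatorname{vol}\{x:\operatorname{dist}(x,D\cap P^{-1}(0))\le t\}\le C\sum_{j=1}^m(Kt)^j.\tag{A.2}$$

**Lemma 1.** *Under Assumption 1 there are constants $B\ge1$ and $\chi\ge0$, and integers $K_-,K_+\in[cn,Cn]$, with the following properties.*

(i) *For each $|k|\le K_-$ there is $w^k\in\mathbb R^N$ such that $w^k[x^l]=\delta_{kl}$ for $|l|\le K_-$, and $|w^k[x^l]|\le B^{|l|}$ for $|l|>K_-$.*

(ii) *For $|l|>K_+$, the monomial $x^l$ agrees on the design with a polynomial $P$ of degree at most $K_+$ such that $\|P\|_1\le B^{|l|}K_+^{\chi K_+}$.*

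*If $m=1$, one may take $K_\pm=n-1$ and $\chi=0$. For type (c), the constants can be chosen so that the assertions hold with probability as close to one as desired.*

**Proof of Lemma 1.** *Type (a).* Let $\Pi$ be tensor product polynomial interpolation on the lattice. In one dimension, a divided difference of $x^l$ of order $j$ is at most $\binom lj$ in absolute value, and the $j$th Newton basis polynomial has norm at most $2^j$. Hence $\|\Pi x^l\|_1\le3^{|l|}$ in any dimension. Let $w^k[g]$ be the coefficient of $x^k$ in $\Pi g$. Both assertions hold with $K_-=n-1$, $K_+=m(n-1)$, $B=3$, and $\chi=0$.

*Part (i) for types (b) and (c).* The argument follows the idea of the discrete Remez inequality of Yomdin (2011). We can divide $D$ into equal cubes, of side comparable to $1/n$, so that the cubes containing design points have total volume at least some $v>0$. For type (b), take cubes of diameter less than $c/n$.

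For type (c), take side $1/\lceil n\rceil$ and let $N_q$ be the number of points in cube $q$. Any two design points have a bounded joint density; for Latin hypercube samples the bound is $\{N/(N-1)\}^m$. Hence $E\sum_qN_q^2\le CN$. At least $N^2/\sum_qN_q^2$ cubes are occupied, so Markov's inequality gives the claim.

Let $P$ have degree at most $K_-=\lfloor c'n\rfloor$, with $|P|\le1$ on the design. Each occupied cube either lies in $E=\{x\in D:|P(x)|\le2\}$ or contains a zero of $P^2-4$. By (A.2), cubes of the second kind have total volume at most $v/2$ if $c'$ is small. Thus $\operatorname{vol}E\ge v/2$. By (A.1) and homogeneity, every $P$ of degree at most $K_-$ satisfies
$$\|P\|_1\le B^{K_-}\max_i|P(x_i)|.$$
By the Hahn–Banach theorem, the coefficient of $x^k$ in such $P$ can be written as $w^k[P]$ with $\sum_i|w_i^k|\le B^{K_-}$. This proves (i).

*Part (ii) for type (b).* For odd $M$, the function $q(t)=\sin(M\arcsin t)/(Mt)$ is a polynomial of degree $M-1$. It satisfies $q(0)=1$ and $|q(t)|\le\min\{1,1/(M|t|)\}$ on $[-1,1]$. Put $P_i(x)=\prod_{d=1}^mq(x^{(d)}-x_i^{(d)})^{m+1}$. Separation gives
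$$\sum_{i\ne j}|P_i(x_j)|\le\sum_{i\ne j}(M\|x_i-x_j\|_\infty)^{-m-1}\le C(n/M)^{m+1}\le\tfrac12$$
for a suitable $M$ of order $n$. Any data bounded by one are therefore interpolated by a combination of the $P_i$ with coefficients bounded by two. This polynomial has degree at most $K_+=m(m+1)M$ and norm at most $2NC^{K_+}$, which proves (ii).

*Part (ii) for type (c).* Let $K_+$ be the least $K$ with $\binom{K+m}m\ge N$. For each $i$, use the other $N-1$ points to choose a polynomial $P_i$ of degree at most $K_+$ that vanishes at them and has $\sup_D|P_i|=1$. Given those points, and given the permutations in the Latin hypercube case, $x_i$ has density at most $CN^m$. By (A.1), the set $\{x\in D:|P_i(x)|\le t^{K_+}\}$ has volume at most $4mt$.

Take $t=N^{-m-2}$. With probability $1-O(1/N)$, we have $|P_i(x_i)|>t^{K_+}$ for all $i$. The interpolant $\sum_ix_i^lP_i/P_i(x_i)$ then has norm at most $N(CN^{m+2})^{K_+}\le K_+^{\chi K_+}$ for a fixed $\chi$. ∎

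The bounds below depend on a design of type (c) only through the constants of Lemma 1. We may therefore condition on a design for which that lemma holds.

For $a=2$ we use the basis of Steinwart, Hush, and Scovel (2006),
$$\phi_k(x)=h_kx^k\psi(x),\qquad h_k=\{(2\theta)^k/k!\}^{1/2},$$
for which $\psi(x-x')=\sum_k\phi_k(x)\phi_k(x')$. With $\hat u_k=u[\phi_k]$ and $0^0=1$,
$$u'\Psi(\theta)u=\|\hat u\|^2=\sum_k\hat u_k^2,\qquad C^{-|k|}\le h_k|k|^{|k|/2}\le C^{|k|}.\tag{A.3}$$
Let $T_{jl}$ be the coefficient of $x^j$ in $\phi_l$. It vanishes unless $l\le j$ coordinatewise, and $T_{ll}=h_l$. The inverse is also triangular: $(T^{-1})_{kj}$ is $h_k^{-1}$ times the coefficient of $x^{k-j}$ in $1/\psi$.

**Lemma 2.** *Let Assumption 1 hold, fix $0<\epsilon<1$, and put $K_1=(1-\epsilon)K_-$ and $K_2=(1+\epsilon)(1+2\chi)K_+$. For all $\theta\in\Theta$:*

(i) *$|\hat u_l|\le e^{-|l|}\|\hat u\|$ for all $u\in\mathbb R^N$ and $|l|\ge K_2$;*

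(ii) *for $|k|\le K_1$, the vector $u^k=\sum_{j\le k}(T^{-1})_{kj}w^j$ satisfies $\sum_le^{|l|}|\hat u^k_l-\delta_{kl}|\le e^{-n}$.*

**Proof of Lemma 2.** With $P$ as in Lemma 1(ii), we have $\hat u_l=h_lu[P\psi]$. By (A.3),
$$|\hat u_l|\le h_l\|P\|_1\max_{|k|\le K_+}\frac{|\hat u_k|}{h_k}\le C^{|l|}K_+^{-\{|l|-(1+2\chi)K_+\}/2}\|\hat u\|\le(CK_+^{-\epsilon/4})^{|l|}\|\hat u\|.$$
This proves (i).

For (ii), write $K=K_-$. For $|j|\le K$, Lemma 1(i) gives $w^j[\phi_l]=T_{jl}+E_{jl}$, where
$$|E_{jl}|\le\sum_{|i|>K}|T_{il}|B^{|i|}\le K^{-K/2}\sum_i|T_{il}|(B\sqrt K)^{|i|}\le K^{-K/2}h_l(B\sqrt K)^{|l|}e^{CK}.$$
The Cauchy–Schwarz inequality gives $\sum_{i\ge0}t^i/\sqrt{i!}\le\sqrt2e^{t^2}$. Applying this in each coordinate yields $\sum_le^{|l|}|E_{jl}|\le C^KK^{-K/2}$. Also,
$$\sum_j|(T^{-1})_{kj}|\le Ch_k^{-1}\le C^KK^{(1-\epsilon)K/2}.$$
Since $\hat u_l^k-\delta_{kl}=\sum_j(T^{-1})_{kj}E_{jl}$, the sum in (ii) is at most $C^KK^{-\epsilon K/2}\le e^{-n}$. ∎

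For $a<2$, the spectral density of $\exp(-\theta|t|^a)$ is $g_\theta(\omega)=\theta^{-1/a}g(\theta^{-1/a}\omega)$, where $g$ is the symmetric stable density. It is positive and smooth, and
$$g(\omega)\sim c|\omega|^{-1-a},\qquad g'(\omega)=O(|\omega|^{-2-a}),\qquad|\omega|\to\infty.\tag{A.4}$$
Indeed, the isotropic stable density $g^{[d]}$ on $\mathbb R^d$ is asymptotic to a positive multiple of $|\omega|^{-d-a}$ (Blumenthal and Getoor (1960)). Moreover $g'(\omega)=-2\pi\omega g^{[3]}(|\omega|)$, because $g$ is a marginal of $g^{[3]}$.

Let $\varphi(x)=\int e^{\mathrm i\omega'x}\check\varphi(\omega)\,d\omega$ be real, smooth, and compactly supported, with vector of values $\varphi_N$ on the design. By the Cauchy–Schwarz inequality and (A.4),
$$\varphi_N'\Psi(\theta)^{-1}\varphi_N=\sup_{u\ne0}\frac{u[\varphi]^2}{u'\Psi(\theta)u}\le\int\frac{|\check\varphi(\omega)|^2}{\prod_ig_{\theta_i}(\omega_i)}\,d\omega<\infty.\tag{A.5}$$

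For any $a$, now write $\Sigma(\eta)=\sigma^2\Psi(\theta)$, where $\eta_0=\log(\sigma^2/\sigma_0^2)$ and $\eta_i=\log(\theta_i/\theta_i^0)$. The true value is $\eta=0$. Define
$$\|\eta\|_N=|\eta_0|+\ell_N\sum_{i=1}^m|\eta_i|,$$
with $\ell_N=n$ if $a=2$ and $\ell_N=1$ if $a<2$. If $\mu_1,\ldots,\mu_N$ are the eigenvalues of $\Sigma_0^{-1}\Sigma(\eta)$, put
$$H(\eta)=\frac12\sum_i\log\cosh\Big(\frac{\log\mu_i}2\Big).$$
Then $e^{-H(\eta)}$ is the Hellinger affinity of $\mathcal N(0,\Sigma(\eta))$ and $\mathcal N(0,\Sigma_0)$.

**Lemma 3.** *Under Assumption 1 or 2:*

(i) *$\Sigma(\eta)\preceq\exp(C\|\eta-\eta^*\|_N)\Sigma(\eta^*)$ for all $\eta$ and $\eta^*$;*

(ii) *for each $\epsilon>0$ there is $c_\epsilon>0$ such that $H(\eta)\ge c_\epsilon\kappa_N\|\eta\|_N$ whenever $\|\eta\|_N\ge\epsilon$.*

If $\theta^0$ is known, only $\eta_0$ varies and $H(\eta)=(N/2)\log\cosh(\eta_0/2)$. The lemma then holds for every design with $\kappa_N=N$, which justifies the remark after Theorem 1.

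**Proof of Lemma 3.** For an $N\times J$ matrix $U$ of rank $J$, let
$$v_U(\eta)=\frac1J\log\frac{\det\{U'\Sigma(\eta)U\}}{\det(U'\Sigma_0U)}.$$
The affinity cannot decrease under the map $z\mapsto U'z$, and $\log\cosh$ is convex. Hence $H(\eta)\ge(J/2)\log\cosh\{v_U(\eta)/2\}$. Since $t^{-1}\log\cosh t$ increases for $t>0$, part (ii) follows if for each $\eta$ we find $U$ with
$$J\ge c\kappa_N,\qquad|v_U(\eta)|\ge c\|\eta\|_N-o(1),\tag{A.6}$$
where the $o(1)$ term is uniform in $\eta$.

*The case $a=2$.* With $e_i$ the $i$th unit vector,
$$2\theta_i\frac{\partial\phi_k}{\partial\theta_i}=k_i\phi_k-\sqrt{(k_i+1)(k_i+2)}\,\phi_{k+2e_i}.$$
By Lemma 2(i),
$$\Big|\theta_i\frac{\partial}{\partial\theta_i}u'\Psi(\theta)u\Big|\le\sum_k(2|k|+1)\hat u_k^2\le Cn\,u'\Psi(\theta)u.$$
Integration gives (i).

For (A.6), apply Lemma 2 with its $\epsilon$ equal to $1/2$, and put $M=\lfloor K_1/(2m)\rfloor$. Let $\mathcal B=\{k:0\le k_i\le q_i\}$, where each $q_i$ is $M$ or $2M$. Let $U$ have columns $w^k$, $k\in\mathcal B$. This matrix does not depend on $\theta$, and $J=|\mathcal B|$ is of order $N$.

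The vectors $u^k$, $k\in\mathcal B$, are obtained from these columns by a triangular transformation with diagonal entries $h_k^{-1}$. By Lemma 2(ii), their Gram matrix with respect to $\Psi(\theta)$ differs from $I$ by $O(e^{-n})$ in each entry. Consequently $\log\det\{U'\Psi(\theta)U\}=2\sum_{k\in\mathcal B}\log h_k+o(1)$, and
$$v_U(\eta)=\eta_0+\frac12\sum_{i=1}^mq_i\eta_i+o(1).$$
Changing one $q_i$ from $M$ to $2M$ changes the leading term by $M\eta_i/2$. So one of the choices $q=(M,\ldots,M)$ and $q=(M,\ldots,M)+Me_i$ satisfies (A.6).

*The case $a<2$.* By (A.4), $\partial\log g_\theta(\omega)/\partial\log\theta$ is bounded, and (i) follows from the spectral representation of $u'\Psi(\theta)u$.

Consider next the one-dimensional correlation matrix $\Psi_M(\theta)$ of any $M$ distinct points of $[0,1]$. We claim that, uniformly in the points and in $\theta$,
$$\frac1M\log\frac{\det\Psi_M(\theta)}{\det\Psi_M(\theta^0)}\to\log\frac\theta{\theta^0}\qquad(M\to\infty).\tag{A.7}$$
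By (A.4), for each $t>0$ there is $\omega_t$ such that
$$|(\theta^0/\theta)g_\theta-g_{\theta^0}|\le tg_{\theta^0}+C1_{[-\omega_t,\omega_t]}.$$
Hence $\Omega=(\theta^0/\theta)\Psi_M(\theta^0)^{-1/2}\Psi_M(\theta)\Psi_M(\theta^0)^{-1/2}$ satisfies $\pm(\Omega-I)\preceq tI+V$, where $V\succeq0$ is the contribution of the indicator. Apply (A.5) to $\cos\omega x$ and $\sin\omega x$, each multiplied by a smooth cutoff equal to one on $[0,1]$, and integrate over $|\omega|\le\omega_t$. This gives $\operatorname{tr}V\le C_t$. The absolute eigenvalues of $\Omega-I$ therefore sum to at most $tM+C_t$. The eigenvalues of $\Omega$ are bounded away from zero by (i), so $\log\det\Omega=o(M)$. This is (A.7).

On a lattice with $M$ levels, let $U$ select either all points or a slice on which input $i$ is constant. Then $J\ge M^{m-1}$. By the Kronecker structure and (A.7), $v_U(\eta)$ is $\sum_{j=0}^m\eta_j+o(1)$ in the first case and $\sum_{j\ne i}\eta_j+o(1)$ in the second. These $m+1$ linear forms determine $\eta$, so one of them gives (A.6). Taking $M=n$ settles type (a).

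For type (b), take an equispaced lattice with $M=\lfloor\kappa_N\rfloor$ levels, and replace each of its points by a nearest design point. The Toeplitz symbol of $\Psi_M(\theta_i)$ is at least $2\pi M\inf_{|\omega|\le\pi M}g_{\theta_i}(\omega)\ge cM^{-a}$. The lattice correlation matrix thus has smallest eigenvalue at least $cM^{-ma}$. The replacement changes this matrix in operator norm by at most
$$CM^mN^{-\delta\min(a,1)}=O(M^{-3m})=o(M^{-ma}).$$
Each $v_U(\eta)$ therefore changes by $o(1)$, and (A.6) holds again. ∎

Write $z=y-F\beta$, $W=F'\Sigma_0^{-1}z$, $\hat W=F'\Sigma(\hat\eta)^{-1}z$, and $\hat G=F'\Sigma(\hat\eta)^{-1}F$. Given the design, $W\sim\mathcal N(0,G)$.

**Lemma 4.** *Let Assumption 1 or 2 hold, let $F$ have full column rank, and let $\sum_{j\in A}\lambda_j|\beta_j|=o_P(\kappa_N)$. Then $\|\hat\eta\|_N\to_P0$, and*
$$G^{-1/2}\hat GG^{-1/2}=I+o_P(1),\qquad G^{-1/2}(\hat W-W)=o_P(1).\tag{A.8}$$

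**Proof of Lemma 4.** We use a bracketing argument of the kind in Wong and Shen (1995). Let $\Lambda(\eta)=\max_bL(b,\eta)-L(\beta,0)$, $\xi=\Sigma_0^{-1/2}z$, and $\Omega=\Omega(\eta)=\Sigma_0^{1/2}\Sigma(\eta)^{-1}\Sigma_0^{1/2}$. Then
$$2\Lambda(\eta)=\log\det\Omega+\xi'\xi-\xi'\bar\Omega\xi,$$
where $0\preceq\bar\Omega\preceq\Omega$ and $\Omega-\bar\Omega$ has rank $p+1$. In particular, $\det(I+\Omega)\le(1+\|\Omega\|)^{p+1}\det(I+\bar\Omega)$. Gaussian integration gives
$$Ee^{\Lambda(\eta)/2}=(\det\Omega)^{1/4}\det\Big(\frac{I+\bar\Omega}2\Big)^{-1/2}\le e^{-H(\eta)}(1+\|\Omega\|)^{(p+1)/2}.$$
Fix $\epsilon>0$. By Lemma 3, the right side is at most $\exp(-c\kappa_N\|\eta\|_N)$ when $\|\eta\|_N\ge\epsilon/2$, with $c$ depending on $\epsilon$.

Take a $1/N$-net of the parameter set for $\|\cdot\|_N$ that has at most $N^C$ points with $\eta_0$ in any unit interval. Shift it by $C/N$ in the coordinate $\eta_0$, where $C$ is the constant of Lemma 3(i). Every $\eta$ is then within $O(1/N)$ of a net point $\eta^*$ such that
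$$e^{-2C/N}\Sigma(\eta^*)\preceq\Sigma(\eta)\preceq\Sigma(\eta^*).$$
This implies $\Lambda(\eta)\le\Lambda(\eta^*)+C$. Summing over the net,
$$E\sup_{\|\eta\|_N\ge\epsilon}e^{\Lambda(\eta)/2}\le N^Ce^{-c\kappa_N}.$$
Since $\kappa_N$ is a positive power of $N$, we have $\sup_{\|\eta\|_N\ge\epsilon}\Lambda(\eta)\le-c\kappa_N$ with probability tending to one. On the other hand, comparing $Q$ at its maximizer and at the true values gives $\Lambda(\hat\eta)\ge-\sum_{j\in A}\lambda_j|\beta_j|$. Hence $\|\hat\eta\|_N\to_P0$, and Lemma 3(i) gives the first part of (A.8).

For the second part, $G^{-1/2}F'\Sigma(\eta)^{-1}z=O'\Omega(\eta)\xi$, where $O=\Sigma_0^{-1/2}FG^{-1/2}$ has orthonormal columns. On the set $\|\eta\|_N\le1$, Lemma 3(i) gives $\|\Omega(\eta)-\Omega(\eta^*)\|\le C\|\eta-\eta^*\|_N$. Dudley's entropy bound, for a Gaussian process indexed by $m+1$ parameters, yields
$$E\sup_{\|\eta\|_N\le\epsilon}\|O'\{\Omega(\eta)-I\}\xi\|\le C\epsilon,\qquad0<\epsilon\le1.$$
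As $\epsilon$ is arbitrary, the result follows. ∎

**Proof of Theorem 1.** The bounds (A.8) control $u'(\hat G-G)v$ and $u'(\hat W-W)$ uniformly over $u'Gu\le1$ and $v'Gv\le1$, so they also apply to subsets of the columns. Given $\hat\eta$, the vector $\hat\beta$ is the unique minimizer of
$$\tfrac12(b-\beta)'\hat G(b-\beta)-\hat W'(b-\beta)+\sum_j\lambda_j|b_j|.$$
As in Zhao and Yu (2006), we check the Karush–Kuhn–Tucker conditions at a candidate solution. Let $\zeta=(\lambda_j\operatorname{sign}\beta_j)_{j\in S}$, and define $\bar b$ by $\bar b_j=0$ for $j\notin S$ and
$$\hat G_{SS}(\bar b_S-\beta_S)=\hat W_S-\zeta.\tag{A.9}$$
Then $\hat\beta=\bar b$ provided that $\bar b_j$ has the sign of $\beta_j$ for $j\in A$, and
$$|\hat W_j-\hat G_{jS}(\bar b_S-\beta_S)|\le\lambda_j,\qquad j\notin S.\tag{A.10}$$

Assume (3.1). Since $(G_{SS}^{-1})_{jj}\le s_j^2$, we have $\|G_{SS}^{-1/2}\zeta\|\le\sum_{j\in A}\lambda_js_j=o_P(1)$. By (A.8),
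$$G_{SS}^{1/2}(\bar b_S-\beta_S)=G_{SS}^{-1/2}W_S+o_P(1),$$
and the first term on the right is standard normal. For $j\in A$ this gives $\bar b_j-\beta_j=O_P(s_j)=o_P(|\beta_j|)$, so the signs are correct with probability tending to one. The left side of (A.10) is $O_P(G_{jj}^{1/2})$, so (A.10) also holds with probability tending to one. This proves (i) and (ii).

Conversely, assume (i) and (ii), with finite nonrandom $\lambda_j$ and bounded $\rho_N$. Since $\Delta_N\to\infty$, the signs of $\hat\beta$ on $A$ are correct with probability tending to one. Thus $\hat\beta$ satisfies (A.9) and (A.10) with probability tending to one. By (A.8) and (ii),
$$G_{SS}^{1/2}(\hat\beta_S-\beta_S)=G_{SS}^{-1/2}W_S-G_{SS}^{-1/2}\zeta+o_P(1).$$
The first term on the right is standard normal and independent of the design, while the second is a function of the design. Taking characteristic functions shows that $G_{SS}^{-1/2}\zeta\to_P0$. For $j\in A$ it follows that $\lambda_js_j\le\rho_N\|G_{SS}^{-1/2}\zeta\|\to_P0$.

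For $j\notin S$, the expression inside the absolute value in (A.10) is now
$$W_j-G_{jS}G_{SS}^{-1}W_S+o_P(G_{jj}^{1/2}).$$
Given the design, the leading term is normal with mean zero and variance $G_{jj}-G_{jS}G_{SS}^{-1}G_{Sj}\ge s_j^{-2}\ge G_{jj}/\rho_N^2$. Hence (A.10) can hold with probability tending to one only if $\lambda_jG_{jj}^{-1/2}\to_P\infty$. ∎

**Proof of Corollary 1.** Lemma 4 with no penalty gives $\tilde\beta_j-\beta_j=O_P(s_j)$ and $\tilde s_j/s_j\to_P1$. For $j\in A$ it follows that $\lambda_j|\beta_j|=\lambda\{1+o_P(1)\}$. The penalty at $\beta$ is thus $o_P(\kappa_N)$, and $\lambda_js_j=O_P(\lambda/\Delta_N)=o_P(1)$.

Let $j\notin S$. Then $\lambda_jG_{jj}^{-1/2}\ge(\lambda/\rho_N)(s_j/|\tilde\beta_j|)$, which diverges in probability if $\lambda/\rho_N\to\infty$. If instead $\tau\to\infty$, then $P(\lambda_j=\infty)\to1$. In either case Theorem 1 applies. The last convergence is uniform over all $\beta$ with $\beta_j=0$, because the law of $(\tilde\beta-\beta,\tilde s)$ does not depend on $\beta$. ∎

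**Proof of Proposition 1.** By the Neyman–Pearson lemma, the two error probabilities of any test between $\beta$ and $\beta^*$ sum to at least $2\Phi(-t/2)$, where $t^2=(\beta-\beta^*)'G(\beta-\beta^*)$. For (a), take $\beta^*=\beta-\beta_jG^{-1}e_j/s_j^2$, so that $t=|\beta_j|/s_j$. In (b), $t=|\beta_j|G_{jj}^{1/2}$. The bound on $G_{jj}$ is (A.5), applied to $f_j$ times a smooth cutoff equal to one on $D$. ∎

**Proof of Theorem 2.** Take $\theta=\theta^0$. In one dimension, expanding $x^\alpha e^{\theta x^2}$ gives $x^\alpha=\sum_kd_k^\alpha\phi_k(x)$. The coefficient $d_k^\alpha$ vanishes unless $k=\alpha+2i$ for an integer $i\ge0$, and then, by Stirling's formula,
$$d_k^\alpha=\frac{\sqrt{k!}\,\theta^i}{(2\theta)^{k/2}\,i!}\sim\Big(\frac2{\pi k}\Big)^{1/4}\Big(\frac k{2\theta}\Big)^{\alpha/2}.$$
Thus $\sum_{k<K}d_k^\alpha d_k^{\alpha^*}$ is zero when $\nu=\alpha+\alpha^*$ is odd. When $\nu$ is even, it is asymptotic to
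$$\Big(\frac2\pi\Big)^{1/2}\frac{(2\theta)^{-\nu/2}}{\nu+1}K^{(\nu+1)/2}.$$

In $m$ dimensions, taking products gives $f=\sum_kd_k\phi_k$ with vectors $d_k$ satisfying $\|d_k\|\le C(1+|k|)^C$. Put
$$M_K=\sigma_0^{-2}\sum_{k\in[0,K)^m}d_kd_k',\qquad R_K=\operatorname{diag}(K^{m/4+|\alpha_j|/2}).$$
Then $R_n=R$, and
$$R_K^{-1}M_KR_K^{-1}\to\Gamma\qquad(K\to\infty).\tag{A.11}$$
The matrix $\Gamma$ is positive definite because the monomials are distinct. In particular, the smallest eigenvalue of $M_K$ diverges.

For a unit vector $b$, (A.3) gives
$$\sigma_0^2\,b'Gb=\sup_{u\ne0}\frac{(\sum_k\hat u_k\,b'd_k)^2}{\|\hat u\|^2}=\sup_u\Big\{2\sum_k\hat u_k\,b'd_k-\|\hat u\|^2\Big\}.$$
In the first expression, Lemma 2(i) shows that the indices outside $[0,K_2)^m$ contribute $o(\|\hat u\|)$ to the sum. Hence $(b'Gb)^{1/2}\le(b'M_{K_2}b)^{1/2}+o(1)$.

In the second expression, take $u=\sum_{k\in[0,K_1/m)^m}(b'd_k)u^k$. Lemma 2(ii) gives $b'Gb\ge b'M_{K_1/m}b-O(n^Ce^{-n})$. Both bounds are uniform in $b$, so
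$$\{1-o(1)\}M_{K_1/m}\preceq G\preceq\{1+o(1)\}M_{K_2}.\tag{A.12}$$
Since $K_1$ and $K_2$ are of order $n$, (A.11) proves the first assertion of (a).

If $m=1$, then $K_1=(1-\epsilon)(n-1)$ and $K_2=(1+\epsilon)(n-1)$ for any $n$ distinct points. After normalization by $R^{-1}$ on both sides, the bounds in (A.12) converge to $R_{1-\epsilon}\Gamma R_{1-\epsilon}$ and $R_{1+\epsilon}\Gamma R_{1+\epsilon}$. Letting $\epsilon\to0$ gives (3.2). On a lattice in $m$ dimensions, each entry of $F'\Psi^{-1}F$ is a product of $m$ one-dimensional entries, so (3.2) holds there too.

By (a), $G_{jj}^{1/2}$ and $1/s_j$ are both of order $r_j$. Thus $\rho_N$ is bounded, and $\Delta_N$ is at least of order $N^{1/4+1/(2m)}$. Part (b) now follows from Corollary 1, and part (c) from Theorem 1. ∎

**Proof of Corollary 2.** Here
$$\Gamma=\sigma_0^{-2}(2/\pi)^{m/2}\operatorname{diag}\{1,(6\theta_1^0)^{-1},\ldots,(6\theta_m^0)^{-1}\},$$
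and (a) follows from Theorem 2(b).

For (b), Lemma 4 gives $R^{-1}\hat GR^{-1}\to_P\Gamma$ and $R^{-1}\hat W=O_P(1)$. By (A.9), $R_{SS}(\bar b_S-\beta_S)=O_P(\lambda/r)$. The errors in the slopes are $O_P(\lambda/r^2)=o_P(1)$, so their signs are correct with probability tending to one. Because $\Gamma$ is diagonal, the left side of (A.10) is $O_P(r)+o_P(\lambda)=o_P(\lambda)$. This proves (i). If $A$ is nonempty, (ii) fails by Theorem 2(c). ∎

## References

Blumenthal, R. M. and Getoor, R. K. (1960). Some theorems on stable processes. *Trans. Amer. Math. Soc.* **95**, 263-273.

Bolin, D. and Wallin, J. (2024). Spatial confounding under infill asymptotics. arXiv:2403.18961.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* **7**, 345-356.

Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

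Chang, C.-H., Huang, H.-C. and Ing, C.-K. (2014). Asymptotic theory of generalized information criterion for geostatistical regression model selection. *Ann. Statist.* **42**, 2441-2468.

Chu, T., Zhu, J. and Wang, H. (2011). Penalized maximum likelihood estimation and variable selection in geostatistics. *Ann. Statist.* **39**, 2607-2625.

Datta, A. and Stein, M. L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Dette, H. and Zhigljavsky, A. (2021). Reproducing kernel Hilbert spaces, polynomials and the classical moment problem. arXiv:2101.11968.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

Hung, Y. (2011). Penalized blind kriging in computer experiments. *Statist. Sinica* **21**, 1171-1190.

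Joseph, V. R., Hung, Y. and Sudjianto, A. (2008). Blind kriging: A new method for developing metamodels. *ASME J. Mechanical Design* **130**, 031102.

Karvonen, T. and Oates, C. J. (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.

Loh, W.-L. and Lam, T.-K. (2000). Estimating structured correlation matrices in smooth Gaussian random field models. *Ann. Statist.* **28**, 880-904.

McKay, M. D., Beckman, R. J. and Conover, W. J. (1979). A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics* **21**, 239-245.

Minh, H. Q. (2010). Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. *Constr. Approx.* **32**, 307-338.

Qaqish, A., Banerjee, S. and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.

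Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* **52**, 4635-4643.

Wang, W., Tuo, R. and Wu, C. F. J. (2020). On prediction properties of kriging: Uniform error bounds and robustness. *J. Amer. Statist. Assoc.* **115**, 920-930.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339-362.

Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* **159**, 177-184.

Xu, W. and Stein, M. L. (2017). Maximum likelihood estimation for a smooth Gaussian random field model. *SIAM/ASA J. Uncertain. Quantif.* **5**, 138-175.

Ying, Z. (1993). Maximum likelihood estimation of parameters under a spatial sampling scheme. *Ann. Statist.* **21**, 1567-1590.

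Yomdin, Y. (2011). Remez-type inequality for discrete sets. *Israel J. Math.* **186**, 45-60.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Machine Learning Research* **7**, 2541-2563.

Zou, H. (2006). The adaptive Lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101**, 1418-1429.
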